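# Noise-Induced Chaos in the Prescribed Performance Pose Filter on SE(3) for a Body Resting or Rocking at the Origin

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pose filter of Hashim, Brown and McIsaac confines its error to a prescribed funnel. This paper asks whether it also forgets its initialization, and shows that it need not. We assume exact pose measurements, isotropic white gyro noise of amplitude $\sigma$, and an attitude funnel narrower than $90^\circ$. The body stays at the origin and its attitude oscillates about an invertible mean, as at rest or in periodic rocking by less than $90^\circ$. For any gains and all sufficiently small $\sigma>0$, the funnel is respected almost surely, yet the Lyapunov exponent is positive for almost all initial data. Almost any two copies of the filter, fed identical data, keep an RMS attitude disagreement of order $\sqrt\sigma$, comparable to the estimation error itself. At rest, the attitude exponent has exact order $\sigma^{2/3}$. Changing one factor in the filter preserves the funnel and, for weak noise, makes all attitude and gyro-bias estimates merge exponentially.

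## I. Introduction

Nonlinear filters on $\mathbb{SO}(3)$ and $\mathbb{SE}(3)$ are a standard way to combine biased velocity sensors with vector and landmark measurements. The complementary filter of [1] converges almost globally, and later pose observers converge globally and exponentially [2], [3]. Hashim, Brown and McIsaac [4], [5], [6] brought prescribed performance [7] to this problem. Their filters keep the error inside a shrinking funnel and, without noise, drive it to zero. Stochastic variants appear in [8].

These results compare an estimate with the truth. It is equally natural to compare it with another estimate. If two computers run the filter on the same data from slightly different initial states, will their outputs come to agree? Restarts, redundant channels and replay from logs all rely on a positive answer.

The filter of [4] gives a specific reason for doubt. Its attitude error is already quadratic in the error angle, and the design squares it again. Near the truth, the attitude and bias errors therefore form a weakly damped quartic oscillator, whose frequency depends on its amplitude.

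Noise can turn such shear into exponential instability [9]. Two-thirds power laws are known for nilpotent linear systems [10] and for planar Hamiltonian systems and oscillators [11], [12]. Exact asymptotics were recently found for a three-dimensional Euler triad [13]. In general dimension, the Fisher information method of Bedrossian, Blumenthal and Punshon-Smith [14] shows that the exponent dominates the damping for a class of stationary, projectively hypoelliptic systems. Volume-preserving flows are treated in [15].

The error system studied here is six-dimensional, time-varying, dissipative, and singular at the funnel wall. This paper proves that, for a body resting or rocking at the origin, weak noise makes it chaotic. The proof uses neither a stationary measure nor hypoellipticity. It also bounds from below the finite distance between two copies, and gives matching upper and lower bounds on the exponent at rest. To our knowledge, the question has not been considered for prescribed performance filters.

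Section II fixes notation and Section III formulates the problem. Section IV proves the instability results, Section V gives a remedy, and Section VI concludes.

## II. Preliminaries

A pose consists of an attitude $R\in\mathbb{SO}(3)$ and a position $P\in\mathbb R^3$. Write $[x]_\times y=x\times y$, let $\mathbf{vex}$ invert $[\cdot]_\times$, and set
$$\mathcal P_a(M)=\tfrac12(M-M^\top),\qquad \|R\|_I=\tfrac14\mathrm{Tr}(I-R).$$
If $R$ has unit quaternion $(q_0,q)$, then $\|R\|_I=|q|^2$ and $\mathbf{vex}(\mathcal P_a(R))=2q_0q$. The rotation angle of $R_2R_1^\top$ is denoted $\angle(R_1,R_2)$.

Time averages are written $\langle f\rangle_t=t^{-1}\int_0^tf$. The symbol $\mathcal L$ denotes the Itô generator, including $\partial_t$. Positive constants $c,C$ may depend on the design parameters and the true motion. They do not depend on $\sigma$ or the initial data, and further dependence is shown by a subscript.

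## III. Problem Formulation

### A. Pose Dynamics and Measurements

The body obeys $\dot R=R[\Omega]_\times$ and $\dot P=RV$. Its pose is measured exactly. The velocity measurements are
$$\Omega_m\,dt=(\Omega+b_\Omega)dt+\sigma\circ d\beta_\Omega,\qquad V_m\,dt=(V+b_V)dt+\sigma_V\circ d\beta_V .$$
The biases are constant, $\sigma_V\ge0$, and $\beta_\Omega,\beta_V$ are independent standard Brownian motions in $\mathbb R^3$. The symbol $\circ$ indicates Stratonovich integration.

**Assumption 1.** $P\equiv0$, and $\Omega$ is deterministic, continuous and bounded.

**Assumption 2.** There is an invertible matrix $\bar R$ such that $S(t)=\int_0^t(R-\bar R)\,dt'$ is bounded.

Assumption 2 holds for every periodic motion with invertible mean. This includes rest, and every periodic motion that stays less than $90^\circ$ from a fixed attitude $R_0$, since $R_0^\top\bar R$ then has positive definite symmetric part.

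### B. Prescribed Performance

Let $\tilde R=\hat RR^\top$, $\tilde P=\hat P-\tilde RP$ and $(e_1,\dots,e_4)=(\|\tilde R\|_I,\tilde P)$. With the symmetric transformation of [4], the funnel walls are
$$a_i(t)=\delta_i\big((\xi_i^0-\xi_i^\infty)\exp(-\ell_it)+\xi_i^\infty\big),$$
where $\delta_i,\ell_i>0$ and $\xi_i^0\ge\xi_i^\infty>0$. Define
$$\mathcal E_i=\operatorname{artanh}(e_i/a_i),\qquad U_i=\tfrac12\mathcal E_i^2 .$$
A prime on $U_i$ means $\partial/\partial e_i$, so $U_i'$ is the product $\mu_i\mathcal E_i$ of [4]. Put $\Upsilon=\mathbf{vex}(\mathcal P_a(\tilde R))$, $g_P=(U_2',U_3',U_4')$ and $X=\mathrm{diag}(\dot a_i/a_i)_{i=2}^4$. For gains $k_w,\gamma>0$, the filter is
$$
\begin{aligned}
\dot{\hat R}&=\hat R[\Omega_m-\hat b_\Omega-\hat R^\top W]_\times, & W&=\frac{4k_wU_1'-\dot a_1/a_1}{2(1-e_1)}\,\Upsilon,\\
\dot{\hat P}&=\hat R(V_m-\hat b_V-W_V), & W_V&=\hat R^\top\big(k_wg_P+[\tilde P-\hat P]_\times W-X\tilde P\big),\\
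\dot{\hat b}_\Omega&=\gamma\hat R^\top\big(\tfrac12U_1'\Upsilon+[\tilde P-\hat P]_\times g_P\big), & \dot{\hat b}_V&=\gamma\hat R^\top g_P .
\end{aligned}\tag{1}
$$
The translational correction is written as in the journal version [5].

**Assumption 3.** $a_1(0)<1/2$, and $|e_i(0)|<a_i(0)$ for all $i$.

Thus the attitude funnel is narrower than $90^\circ$. With the parameters simulated in [4], it is that narrow after $0.35$ s.

### C. Error Dynamics

Under Assumption 1, $\tilde P=\hat P$, so $(\hat R,\hat b_\Omega)$ evolves independently of the other filter states. Drop the index $1$ and let $a_\infty=\lim a(t)$. Let $(q_0,q)$, with $q_0>0$, be the quaternion of $\tilde R$, and put $b=b_\Omega-\hat b_\Omega$. With the Brownian motion $\beta=\int R\,d\beta_\Omega$,
$$d\tilde R=\tilde R\big[(Rb-W)dt+\sigma\circ d\beta\big]_\times,\qquad \dot b=-\gamma R^\top g,\tag{2}$$
where $g=U'q_0q$ and $W=(4k_wU'-\dot a/a)q/q_0$. In Itô form,
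$$dq=(\tfrac12GRb-\varpi q)dt+\tfrac\sigma2G\,d\beta,\tag{3}$$
where $G=q_0I+[q]_\times$ and $\varpi=2k_wU'-\dot a/(2a)+3\sigma^2/8$.

Let $D=e\,U'^2$, an increasing function of $e$. From
$$U'=\frac{\mathcal E}{a(1-e^2/a^2)},\qquad U''=\frac{1+2\mathcal Ee/a}{a^2(1-e^2/a^2)^2},$$
inspection near $e=0$ and $e=a$ gives
$$U\ge \tfrac12e^2,\qquad D\ge e^3,\qquad U^{3/2}+|U'-e/a^2|+e|U''-1/a^2|\le CD.\tag{4}$$

**Proposition 1.** *Under Assumptions 1 and 3, for any noise amplitudes, the filter almost surely exists for all time and satisfies $|e_i(t)|<a_i(t)$.*

**Proof.** Let $V_R=U+|b|^2/(2\gamma)$. Since $\partial_tU=-(\dot a/a)eU'$,
$$\mathcal LV_R=-4k_wD+\tfrac{\sigma^2}2\big(e(1-e)U''+(\tfrac32-2e)U'\big).\tag{5}$$
Similarly, $V_P=\sum_{i\ge2}U_i+|b_V-\hat b_V|^2/(2\gamma)$ satisfies
$$\mathcal LV_P=\sum_{i\ge2}\big(-k_wU_i'^2+\tfrac12\sigma_V^2U_i''\big).$$
At each wall, $|U_i'|+U_i''=o(U_i'^2)$, so both expressions are bounded above. By Itô's formula, the probability that $V_R+V_P$ reaches level $n$ before a fixed time is $O(1/n)$. ∎

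For two copies of the filter, a star marks the second. Define
$$Z=1+V_R/\sigma^2,\qquad J=1+D/\sigma^3+|b|^2/\sigma^2 .$$
When two copies are present, $Z$ and $J$ denote the sums over both.

**Lemma 1.** *Under Assumptions 1–3, for small $\sigma$ and every $p\ge1$, almost surely*
$$\limsup_{t\to\infty}\langle Z^pJ\rangle_t\le C_p,\qquad Z(t)^p+\int_t^{t+1}Z^pJ=o(t).$$

**Proof.** See Appendix A.

Write $\mathcal O(\sigma^j)$ for a quantity bounded by $C\sigma^jZ^pJ$ for some $p$. Its long-time average is at most $C\sigma^j$. All estimates below are made at times when $|\dot a|+a-a_\infty\le\sigma$. Earlier times do not affect long-time averages. We use repeatedly that a continuous local martingale with quadratic variation $O(t)$ is almost surely $o(t)$.

## IV. Sensitivity of the Filter to Its Initialization

Assumptions 1–3 hold throughout this section.

### A. The Underlying Oscillator

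Put $\nu=\sqrt{\gamma/8}/a_\infty$, $x=2\nu q$, $y=\nu b$ and $z=(x,y)$. A nonzero perturbation $v=(u,w)\in\mathbb R^6$ is considered in two senses.

- *Tangent case:* $\delta\tilde R=[u/\nu]_\times\tilde R$ and $w=\nu\,\delta b$ solve the linearization of (2).
- *Pair case:* $\tilde R^*\tilde R^\top=\exp[u/\nu]_\times$ and $w=\nu(b^*-b)$ for two copies fed the same data. Here $|u|/\nu=\angle(\hat R,\hat R^*)$, which Assumption 3 keeps bounded away from $\pi$.

In the tangent case, the lower and upper Lyapunov exponents $\underline\lambda,\overline\lambda$ are the lower and upper limits of $t^{-1}\log|v(t)|$.

Let $H=\frac12|y|^2+\frac14|x|^4$ and $K=|x|^2I+2xx^\top$. For a matrix $M$, define
$$\mathcal H_M=My\cdot\partial_x-|x|^2M^\top x\cdot\partial_y+Mw\cdot\partial_u-M^\top Ku\cdot\partial_w .$$
The field $\mathcal H=\mathcal H_{\bar R}$ generates a quartic oscillator together with its linearization. It conserves $H$ and $dH(v)=|x|^2x\cdot u+y\cdot w$.

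Choose a scale $\theta\in[\sigma^{2/3},\sigma^{1/2}]$. Constants will be uniform in $\theta$. Set $r=\theta\varrho(H/\theta^4)$, where $\varrho$ is a fixed smooth positive function with $\varrho(h)=h^{1/4}$ for $h\ge1$. Then
$$r\asymp\theta+|x|+|y|^{1/2},\qquad r+|q|+|q^*|\le C\sqrt\sigma\,Z^{1/4}.\tag{6}$$
Put $\|v\|^2=|u|^2+|w|^2/r^2$. Let $\zeta\in[0,1]$ be a fixed smooth function of $H/\theta^4$, equal to $0$ below $1$ and to $1$ above $2$. For a function $f(z,v)$, define
$$[f]=r|\partial_xf|+r^2|\partial_yf|+\|v\|\big(|\partial_uf|+r|\partial_wf|\big)+\sigma^2|\partial_x^2f| .$$

**Lemma 2.** *Let $\epsilon=0$ in the tangent case and $\epsilon=|u|+|u|^2/r$ in the pair case. Then*
$$\Big|\mathcal Lf-\mathcal H_{R(t)}f-\tfrac12\nu^2\sigma^2\Delta_xf\Big|\le\big(\mathcal O(\sigma)+C\epsilon\big)[f].$$

**Proof.** We have $\dot y=-R^\top(|x|^2x+\rho)$, where $\rho=\nu\gamma(U'q_0-e/a_\infty^2)q$. By (4),
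$$
\begin{aligned}
|\varpi|+|\partial_qW|&\le C(e+D+\sigma)=\mathcal O(\sigma),\\
|\partial_q\rho|&\le C(D+e^2+\sigma e)=\mathcal O(\sigma^2).
\end{aligned}\tag{7}
$$
Also $|G-I|\le C|q|$ and $GG^\top=I-qq^\top$. By (3) and (6), the errors in the drifts of $x$ and $y$ are $r\mathcal O(\sigma)$ and $r^2\mathcal O(\sigma)$. The error in the diffusion matrix is $\sigma^2\mathcal O(\sigma)$.

The noise in (2) multiplies on the right, so it cancels from the equation for $u$. In the tangent case,
$$\dot u=\tilde R(Rw-\nu\,\delta W),\qquad \dot w=-R^\top(K\delta x+\delta\rho),\qquad\delta x=G^\top u .$$
The two errors are $\mathcal O(\sigma)\|v\|$ and $r\mathcal O(\sigma)\|v\|$.

In the pair case,
$$\dot u=(I+O(|u|))\,\tilde R^*\big(Rw-\nu(W^*-W)\big),$$
and $x^*-x=u+O((|q|+|q^*|)|u|)$. The $\mathcal O$-bounds in (7) hold along the segment from $q$ to $q^*$, because $D$ increases with $|q|$. The only new term is the Taylor remainder of $|x|^2x$, which contributes at most $C(r|u|^2+|u|^3)\le C\epsilon r\|v\|$ to $\dot w$. ∎

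Call $f$ *scale-free* if it is smooth for $z\neq0$, $v\ne0$ and invariant under
$$(x,y,u,w)\mapsto(lx,l^2y,l'u,ll'w),\qquad l,l'>0 .$$
When a formula is regarded as scale-free, $r$ is read as $H^{1/4}$, its value on the support of $\zeta$.

Say that $f$ has *order $j$* if $f$ and its iterated derivatives along $r\partial_x$, $r^2\partial_y$, $\|v\|\partial_u$ and $r\|v\|\partial_w$ are $O(r^j)$. Since $\{H=1,\|v\|=1\}$ is compact, $\zeta r^jf$ has order $j$ whenever $f$ is scale-free. Applying $\mathcal H_M$ raises the order by one.

**Lemma 3.** *Let $f$ be scale-free, with average at least $c_0$ on every orbit segment of $\mathcal H$ of some fixed length $T_0$ in $\{H=1\}$. Then there is a scale-free $f^\sharp$ such that*
$$f+H^{-1/4}\mathcal Hf^\sharp\ge c_0 .$$
*The hypothesis holds with $T_0=1$ and some $c_0>0$ for*
$$f_1=\frac{|x|^2|u|^2}{r^2\|v\|^2},\qquad f_2=\frac{|y|^2}{r^4}.$$

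**Proof.** The flow $\Psi_t$ of $H^{-1/4}\mathcal H$ commutes with the scalings. Take $f^\sharp=\int_0^{T_0}(1-t/T_0)f\circ\Psi_t\,dt$ and integrate by parts.

Since $\bar R$ is invertible, none of $x,y,u$ vanishes identically along an orbit. They are analytic in time, so $f_1$ and $f_2$ have positive integrals over every unit interval. Compactness gives a uniform bound. ∎

The next lemma is a pathwise, one-sided counterpart of the Fisher information identity of [14]. Its proof is in the spirit of the integral fluctuation theorem [16].

**Lemma 4.** *Let $\psi(z,v)\in\mathbb R^3$ be bounded and smooth for $v\neq0$. Put*
$$\mathcal I(\psi)=\nu^2\sigma^2\Big(\sum_{j,k}G_{jk}\,\partial_{x_j}\psi_k-\tfrac12|\psi|^2\Big).$$
*In both cases, for almost all initial data, almost surely along the integers $n\to\infty$,*
$$\frac7n\log^+|v(n)|\ge\langle\mathcal I(\psi)\rangle_n-C_*\sigma-o(1).\tag{8}$$
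*The constant $C_*$ does not depend on $\psi$.*

**Proof.** The state $Y=(\tilde R,b,v)$ satisfies an equation
$$dY=F\,dt+\sigma\sum_kX_k\circ d\beta_k,\qquad X_k=\nu\sum_jG_{jk}\partial_{x_j}.$$
Use Haar measure on each attitude factor and Lebesgue measure on the other factors. The fields $X_k$ generate right translations, so they are divergence-free. Only $W$ contributes to $\operatorname{div}F$, and (7) gives $\operatorname{div}F=\mathcal O(\sigma)$.

Add the drift $\nu\sigma^2\sum_k\psi_kX_k$. Since $\psi$ is bounded, Girsanov's theorem and Proposition 1 show that the new equation is nonexplosive from each initial state. An equation with coefficients smooth in the state and continuous in time generates, on its random open domain of existence, a flow of injective local diffeomorphisms [17, Sec. 4.7]. Call this flow $\Phi_t$. By Liouville's formula, its Jacobian is the exponential of the time integral of the divergence of the new drift.

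The weight $\Pi=(1+|b|^2)^{-2}(1+|v|)^{-7}$ is integrable. Girsanov's theorem, followed by a change of variables, gives
$$
\begin{aligned}
&\int\mathbb E\Big[\Pi(Y_n)\exp\Big(\int_0^n(\operatorname{div}F+\mathcal I(\psi))dt+\nu\sigma\int_0^n\psi\cdot d\beta\Big)\Big]dY_0\\
&\qquad=\mathbb E\int\Pi(\Phi_n(Y_0))\operatorname{Jac}\Phi_n(Y_0)\,dY_0\le\int\Pi .
\end{aligned}
$$
Multiply by $n^{-2}$ and sum. For almost every $Y_0$, the expression in square brackets is then almost surely $O(n^2)$. Take logarithms. The stochastic integral and $\log(1+|b(n)|)$ are $o(n)$, and Lemma 1 bounds the average of $\operatorname{div}F$. ∎

### B. Chaos under Weak Gyro Noise

**Theorem 1.** *Consider the filter (1) under Assumptions 1–3, with any gains.*

*(i) For every $M>0$ there is $\sigma_0>0$ such that, for $0<\sigma<\sigma_0$ and almost every initial state and tangent vector, $\underline\lambda\ge M\sigma$ almost surely.*

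*(ii) There are $c,C>0$ such that, for all sufficiently small $\sigma>0$ and almost every pair of initial states, two copies fed the same data almost surely satisfy*
$$\liminf_{t\to\infty}\big\langle\angle(\hat R,\hat R^*)^2\big\rangle_t\ge c\sigma,\qquad\limsup_{t\to\infty}\big\langle\angle(\hat R,R)^2+\angle(\hat R^*,R)^2\big\rangle_t\le C\sigma .$$

**Proof.** Fix $s\in(0,1)$, take $\sigma\le s^6$, and set $\theta=s\sqrt\sigma$. Define
$$\alpha=\frac{dH(v)}{r^3\|v\|},\qquad f=\frac{f_1}{1+\alpha^2/s^2}.$$

*Step 1: shear.* As in [14], a scaling symmetry produces shear. Direct differentiation shows that
$$\Sigma=2y\cdot\bar R^{-1}u-w\cdot\bar R^{-1}x\quad\text{satisfies}\quad\mathcal H\Sigma=dH(v).\tag{9}$$
On an orbit of $\mathcal H$ in $\{H=1\}$, either $\alpha\equiv0$ or $\Sigma=(t-t_0)\,dH(v)$ for some $t_0$. Since $|\Sigma|\le C\|v\|$, the second alternative gives $|\alpha|\le C/|t-t_0|$. Hence $f\ge f_1/2$ outside an interval of length $2C/s$. For $T_0$ a large multiple of $1/s$, Lemma 3 therefore applies to $f$ with $c_0$ independent of $s$.

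*Step 2: the test field.* Let
$$h=\frac1{\theta^2+|x|^2},\qquad\psi_0=hx,\qquad\psi_1=\arctan(\alpha/s)\frac{u}{r\|v\|}.$$
We have $\partial_x\alpha=Ku/(r^3\|v\|)+O(|\alpha|/r)$ and $u\cdot Ku\ge|x|^2|u|^2$. Therefore
$$\operatorname{div}_x\psi_1\ge r^{-2}(f/s-C),\qquad\operatorname{div}_x\psi_0\ge h\ge cr^{-2},$$
and $|\psi_0|^2+|\psi_1|^2\le Ch$. Take $\psi=c_1(\psi_1+C_1\psi_0)$, choosing first $C_1$ large and then $c_1$ small, independently of $s$. Using $|G-I|\le C|q|$,
$$\mathcal I(\psi)\ge c\sigma^2r^{-2}(1+\zeta f/s)-C_s\mathcal O(\sigma^{3/2}).\tag{10}$$

*Step 3: averaging.* The function $\phi=\zeta f^\sharp/r^3$ has order $-3$, with constants depending on $s$, and
$$\mathcal H\phi\ge\zeta(c_0-f)/r^2 .$$
Following the perturbed test function method [18], set $\tilde\phi=\phi-\mathcal H_{S(t)}\phi$. Its explicit time derivative is $\mathcal H\phi-\mathcal H_{R(t)}\phi$, and $\mathcal H_R\mathcal H_S\phi$ has order $-1$. Lemma 2 and $r\ge cs\sqrt\sigma$ give
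$$\sigma^2|\mathcal L\tilde\phi-\mathcal H\phi|\le C_s\mathcal O(\sigma^{3/2})+C_s\sqrt\sigma\,\epsilon .$$
For fixed $\sigma$, both $\tilde\phi$ and $\partial_x\tilde\phi$ are bounded, so $\langle\mathcal L\tilde\phi\rangle_t\to0$. Up to the displayed errors, $f$ may thus be replaced by $c_0$ in the time average of (10).

Where $\zeta=1$, we have $r^2\le C\sigma Z^{1/2}$. Elsewhere $r^2\le Cs^2\sigma$. In both regions,
$$\sigma^2r^{-2}(1+c_0\zeta/s)\ge c\sigma s^{-1}Z^{-1/2}.$$
Lemma 1 and Jensen's inequality give $\liminf\langle Z^{-1/2}\rangle_t\ge c$. Substituting in (8),
$$\frac7n\log^+|v(n)|+C_s\sqrt\sigma\langle\epsilon\rangle_n\ge\Big(\frac cs-C_*-C_s\sqrt\sigma\Big)\sigma-o(1).\tag{11}$$

*Step 4: conclusion.* The coefficient of $\sigma$ in (11) can be made as large as desired by choosing first $s$ and then $\sigma$ small. In the tangent case $\epsilon=0$, which proves (i) along integer times. Since $|\frac d{dt}\log|v||\le CJ$, Lemma 1 extends it to all times.

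In the pair case, fix $s$ so that the coefficient exceeds $2$ for small $\sigma$. Lemma 1 gives $\log^+|v(n)|=o(n)$, and Young's inequality gives $C_s\sqrt\sigma\,\epsilon\le\sigma+C_s'|u|^2$. Thus $\liminf\langle|u|^2\rangle_t\ge\sigma/C_s'$, which is the first bound in (ii). The second follows from $\angle(\hat R,R)^2\le\pi^2e=\mathcal O(\sigma)$. ∎

**Remark 1.** The closed subsystem $(\hat R,\hat b_\Omega)$ is exactly the semi-direct attitude filter of [6]. The results of this section apply to that filter wherever the body is located.

### C. Exact Order of the Exponent at Rest

At rest, replacing $b$ by $Rb$ reduces (2) to the case $R=\bar R=I$. Let $\varphi_t$ be the flow of $\dot x=y$, $\dot y=-|x|^2x$. It also conserves $L=x\times y$. By the arithmetic–geometric mean inequality, the scale-free function
$$m=H^{-9/2}|L|^2\big((4H/3)^3-|L|^4\big)$$
is nonnegative. It vanishes exactly on the rectilinear and circular orbits.

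**Lemma 5.** *There are functions $T>0$ and $\Theta\in\mathbb R^3$ of $(H,L)$, smooth near the range of $(H,L)$ on $z\ne0$, such that*
$$\varphi_T(x,y)=-\big(\exp[\Theta]_\times x,\ \exp[\Theta]_\times y\big).\tag{12}$$
*Both $H^{1/4}T$ and $\Theta$ are scale-free. Where $m>0$, $T$ is the least period of $|x|$, and the minima of $|x|$ are nondegenerate.*

**Proof.** See Appendix B.

**Theorem 2.** *Let the body be at rest at the origin, and let Assumption 3 hold. For any gains there are $c,C,\sigma_0>0$ such that, for $0<\sigma<\sigma_0$ and almost every initial state and tangent vector, the exponents of $(\hat R,\hat b_\Omega)$ almost surely satisfy*
$$c\,\sigma^{2/3}\le\underline\lambda\le\overline\lambda\le C\sigma^{2/3}.$$

**Proof.** Take $\theta=\sigma^{2/3}$ and put $\mathcal L_0=\theta^{-1}\mathcal H+\frac12\nu^2\theta^2\Delta_x$. By Lemma 2 and (6),
$$\theta^{-1}\mathcal L\phi=\mathcal L_0\phi+\mathcal O(\sigma^{1/6})\quad\text{whenever }[\phi]\le Cr/\theta.\tag{13}$$

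*Step 1: upper bound.* Define
$$N_0=r\int_0^T\|d\varphi_t(v)\|^2dt,\qquad\mathbf C=\theta^{-1}\big(dH(v)/r^2,\ dL(v)/r\big).$$
The vector $\mathbf C$ is conserved by $\mathcal H$, and $N_0/\|v\|^2$ is positive and scale-free. Differentiating (12) shows that $d\varphi_t(v)$ at $t=T$ is an isometric image of $v$, plus terms linear in $dH(v)$ and $dL(v)$. By scaling, on $H\ge\theta^4$,
$$|\mathcal HN_0|=r\,\big|\,\|d\varphi_T(v)\|^2-\|v\|^2\big|\le C\theta|\mathbf C|\,\|v\| .$$
Where $\zeta<1$, we have $r\le C\theta$ and so $|\mathcal H\|v\|^2|\le C\theta\|v\|^2$.

Set $N=\zeta N_0+(1-\zeta)\|v\|^2+|\mathbf C|^2$, so that $N\ge c\|v\|^2$. Since $\theta\mathbf C/\|v\|$ has order $1$,
$$|\mathcal HN|\le C\theta N,\qquad\theta|\partial_xN|+\theta^2|\partial_x^2N|\le CN,\qquad[\log N]\le Cr/\theta .$$
By (13), $\mathcal L\log N\le\theta(C+\mathcal O(\sigma^{1/6}))$. The martingale part of $\log N$ is $o(t)$, as is $\log(1+r)$. Hence $\overline\lambda\le C\theta$.

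*Step 2: weighted averaging.* Write $F_1\succeq F_2$ if, for some $C$ and all small $\sigma$, almost surely
$$\liminf_{t\to\infty}\langle F_1-F_2+C\theta/r\rangle_t\ge-C\sigma^{1/6}.$$
For example, $\zeta\succeq1$. If $|\phi|+|\partial_x\phi|\le C_\sigma Z^p$, then Lemma 1 gives $\langle\mathcal L\phi\rangle_t\to0$. If also $[\phi]\le Cr/\theta$, then $0\succeq\mathcal L_0\phi$.

Suppose a weight $0\le\omega\le1$ is supported in $\{H\ge\theta^4\}$ and satisfies
$$\theta^{-1}|\mathcal H\omega|+\theta|\partial_x\omega|+\theta^2|\partial_x^2\omega|\le C,\qquad[\omega]\le Cr/\theta .$$
Then $\phi=\theta\omega f_i^\sharp/r$ obeys $\mathcal L_0\phi\ge\omega(c_0-f_i)-C\theta/r$. Consequently
$$\omega f_i\succeq c_0\,\omega,\qquad i=1,2.\tag{14}$$

*Step 3: time spent away from degenerate orbits.* On $\{H=1,m=0\}$ we have $\Delta_xm\ge c|y|^2$. For $L=0$ this follows from $\Delta_x|L|^2=4|y|^2$. On circular orbits the Hessian of $m$ is positive semidefinite. It is positive along $x+ty$, which fixes $L$ and increases $H$ at second order.

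Let $\kappa$ be smooth, with $\kappa(t)=t$ on $[0,1]$ and $\kappa$ constant on $[2,\infty)$. Since $m\ge0$, we have $|\nabla m|^2\le Cm$ on $H=1$. There, uniformly in $\eta\in(0,1)$, the function $\eta\kappa(m/\eta)$ has first derivatives $O(\sqrt\eta)$ and second derivatives $O(1)$. Put
$$\phi=\zeta\,(r/\theta)^2\,\eta\,\kappa(m/\eta).$$
Then $\mathcal H\phi=0$. By scaling and continuity of $\Delta_xm$,
$$\mathcal L_0\phi\ge c\zeta f_2-C\zeta\mathbf 1_{m\ge\eta}-\varepsilon(\eta)-C\theta/r,$$
where $c,C$ are independent of $\eta$, and $\varepsilon(\eta)\to0$ as $\eta\to0$.

Also $[\phi]\le C\sqrt\eta\,r^2/\theta^2+C$, so Lemma 2 gives
$$\theta^{-1}\mathcal L\phi-\mathcal L_0\phi=\sqrt\eta\,\mathcal O(1)+\mathcal O(\sigma^{1/3}).$$
Take time averages and use (14) with $\omega=\zeta$. For a sufficiently small $\eta$, fixed from now on,
$$\zeta\mathbf 1_{m\ge\eta}\succeq c.\tag{15}$$

*Step 4: alignment of the tangent vector.* On $\{m>0\}$, let $\vartheta\in\mathbb R/\mathbb Z$ be the time since the last minimum of $|x|$ along $\varphi_t$, divided by $T$. It is smooth, rotation invariant and scale invariant, and $\mathcal H\vartheta=1/T$. Define
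$$\mathbf B=\Big(\frac\Sigma{r^2},\ r\,d\vartheta(v),\ \frac{dH(v)}{r^3},\ \frac{dL(v)}{r^2}\Big)\in\mathbb R^6 .$$

The map $v\mapsto\mathbf B$ is injective. Indeed, the three rotation fields are independent because $L\ne0$. They are annihilated by $d\vartheta$, whereas $v_1=(y,-|x|^2x)$ is not. These four fields are the Hamiltonian fields of $L$ and $H$, so $(dH,dL)$ has rank four. Its kernel is spanned by $v_1$ and $v_2=(L\times x,L\times y)$. Finally,
$$d\vartheta(v_1)=1/T,\qquad d\vartheta(v_2)=0,\qquad\Sigma(v_2)=3|L|^2\neq0 .$$

Let $\chi$ be $\zeta$ times a smooth cutoff in $m$ that equals $0$ below $\eta/2$ and $1$ above $\eta$. On its support, compactness gives $|\mathbf B|\asymp\|v\|$. By (9),
$$\mathbf A:=\theta^{-1}\mathcal H\mathbf B=\theta^{-1}\big(dH(v)/r^2,\ r\,d(1/T)(v),\ 0,\ 0\big),\qquad\mathcal H\mathbf A=0 .$$
Set
$$\omega_0=\frac{|\mathbf B|^2}{|\mathbf A|^2+|\mathbf B|^2},\qquad\phi_0=\frac{\mathbf A\cdot\mathbf B}{|\mathbf A|^2+|\mathbf B|^2}.$$
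Then
$$\theta^{-1}\mathcal H\phi_0=1-\omega_0-2\phi_0^2\ge1-3\omega_0,\qquad\theta^{-1}\mathcal H\omega_0=2\phi_0(1-\omega_0).$$

On the support of $\chi$, the functions $\mathbf B/\|v\|$ and $\theta\mathbf A/\|v\|$ have orders $0$ and $1$. In particular,
$$\theta|\partial_x(\mathbf A,\mathbf B)|\le C|\mathbf B|,\qquad\theta^2|\partial_x^2(\mathbf A,\mathbf B)|\le C|\mathbf B|\,\theta/r .$$
Both $\phi_0$ and $\omega_0$ are homogeneous of degree zero in $(\mathbf A,\mathbf B)$. The chain rule therefore gives $\theta^2|\Delta_x\phi_0|\le C\omega_0+C\theta/r$ and $[\chi\phi_0]\le Cr/\theta$. It also shows that $\chi\omega_0$ is an admissible weight in (14). Thus
$$\mathcal L_0(\chi\phi_0)\ge\chi(1-C\omega_0)-C\theta/r .$$
With (15), this gives $\chi\omega_0\succeq c$. Then (14) gives
$$\chi\omega_0f_1\succeq c.\tag{16}$$

*Step 5: lower bound.* Put $A=dH(v)/(\theta r^2\|v\|)$. On the support of $\chi$, we have $(1+A^2)^{-1}\ge c\omega_0$. The bounded fields
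$$\psi_1=\arctan(A)\frac u{\|v\|},\qquad\psi_0=\frac x{\sqrt{\theta^2+|x|^2}}$$
have $x$-derivatives $O(1/\theta)$ and satisfy
$$\theta\operatorname{div}_x\psi_1\ge\frac{f_1}{1+A^2}-\frac{C\theta}r,\qquad\theta\operatorname{div}_x\psi_0\ge\frac{c\theta}r .$$
By (16), for a large constant $C_1$ and small $\sigma$,
$$\liminf_{t\to\infty}\big\langle\theta\operatorname{div}_x(\psi_1+C_1\psi_0)\big\rangle_t\ge c .$$
Take $\psi=c_1\theta^{-1}(\psi_1+C_1\psi_0)$ with $c_1$ small. Since $|G-I|=\mathcal O(\sqrt\sigma)$,
$$\liminf_{t\to\infty}\langle\mathcal I(\psi)\rangle_t\ge c\sigma^2/\theta^2=c\theta .$$
Lemma 4, extended to all times as in Theorem 1, gives $7\underline\lambda\ge c\sigma^{2/3}-C_*\sigma$. ∎

## V. A Filter That Forgets Its Attitude Initialization

The instability is removed by giving the attitude potential a nondegenerate minimum. Replace $U_1$ in (1) by
$$U_1=\mathcal E_1+\tfrac12\mathcal E_1^2.\tag{17}$$
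In the notation of [4], this replaces $\mu_1\mathcal E_{\rm R}$ by $\mu_1(1+\mathcal E_{\rm R})$.

**Theorem 3.** *Under Assumptions 1 and 3, the filter modified by (17) almost surely respects the same funnels. For any gains there are $c,C,\sigma_0>0$ such that, for $0<\sigma<\sigma_0$ and every pair of initial states, two copies fed the same data almost surely satisfy*
$$\limsup_{t\to\infty}\frac1t\log\big(\angle(\hat R,\hat R^*)+|\hat b_\Omega-\hat b_\Omega^*|\big)\le-c,\qquad\limsup_{t\to\infty}\big\langle\angle(\hat R,R)^2\big\rangle_t\le C\sigma^2 .$$

**Proof.** The new $U$ is still a function of $e/a$, so (5) and the proof of Proposition 1 remain valid. Now $D\ge e$ and $|U'-1/a|+e|U''|\le CD$. For small $\sigma$,
$$\mathcal LV_R\le-3k_wD+C\sigma^2 .$$
The martingale part of $V_R$ has quadratic variation at most $\sigma^2\int D$, so it is $o(\int D)+O(1)$. Hence $\limsup\langle D\rangle_t\le C\sigma^2$, which gives the second bound.

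Write $\tilde R^*\tilde R^\top=\exp[u]_\times$ and $w=b^*-b$. Expanding as in Lemma 2,
$$\dot u=Rw-k_1u+E_1,\qquad\dot w=-\gamma_1R^\top u+E_2,$$
where $k_1=2k_w/a_\infty$, $\gamma_1=\gamma/(2a_\infty)$, and
$$|E_1|+|E_2|\le C\big(|q|+|q^*|+D+D^*+\sigma\big)|v| .$$
The last bracket has long-time average at most $C\sigma$.

Let $Q=\gamma_1|u|^2+|w|^2-\eta\,u\cdot Rw$. Without $E_1,E_2$, boundedness of $\Omega$ gives
$$\dot Q\le-2\gamma_1k_1|u|^2-\eta|w|^2+C\eta\big(|u|^2+|u||w|\big).$$
For small fixed $\eta$, this is at most $-cQ$, and $Q\asymp|v|^2$. Restoring the errors yields $\limsup t^{-1}\log Q\le-c+C\sigma$. ∎

## VI. Conclusion

A guaranteed error funnel does not make an estimate reproducible. For a body resting or rocking at the origin, weak gyro noise leaves the funnel of [4] intact and makes the estimate chaotic inside it. Two copies fed the same data disagree by an amount comparable to their error. At rest, the instability rate has exact order $\sigma^{2/3}$. The modification (17) restores exponential forgetting and reduces the RMS attitude error to $O(\sigma)$.

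The instability theorems do not cover steady spin, whose mean attitude is singular. None of the theorems covers noisy pose measurements, or the pose filter away from the origin, where the position error feeds back into the gyro-bias estimate.

## Appendix A: Proof of Lemma 1

By (4), (5) and Young's inequality, for small $\sigma$,
$$\mathcal LV_R\le-3k_wD+C\sigma^3,\qquad|\mathcal LV_R|\le C(D+\sigma^3).$$
Put $E=D+e^2+\sigma^2$, and define
$$\Xi_1=(q-\tfrac12Sb)\cdot\bar Rb,\qquad\Xi_2=q\cdot Rb .$$
We have $|g|\le\sqrt D$, $|q||g|\le CE$, $|\varpi q|\le C(\sqrt D+\sigma)$ and $q_0>1/\sqrt2$. Equations (2) and (3) give
$$\mathcal L\Xi_1\ge c|b|^2-Ce|b|^2-CE,\qquad\mathcal L\Xi_2\ge c|b|^2-Ce-CE .$$
The first inequality uses invertibility of $\bar R$ and boundedness of $S$. The second uses boundedness of $\Omega$.

If $V_R\ge C_1$ with $C_1$ large, then either $|b|$ is large or $e$ is bounded below. In both cases $\mathcal L\Xi_2\ge c|b|^2-CE$. Let $\chi_1$ be a smooth cutoff equal to $0$ below $C_1$ and $1$ above $2C_1$, and set
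$$\Xi=\Xi_1+C_2\,\chi_1(V_R)\,\Xi_2 .$$
Where $\chi_1=1$, a large $C_2$ absorbs the term $Ce|b|^2$. Elsewhere $b$ is bounded, so $Ce|b|^2\le\frac c2|b|^2+C'e^2$. Terms containing derivatives of $\chi_1$ occur only where $b$ is bounded, and are $O(E)$. Therefore
$$\mathcal L\Xi\ge c|b|^2-CE,\qquad|\Xi|\le C(|q||b|+|b|^2).$$

For small $\sigma$, the process $\tilde Z=1+\sigma^{-2}(V_R-\sigma\Xi)$ is comparable to $Z$. Using (4) and Young's inequality again,
$$\mathcal L\tilde Z\le\sigma(C-cJ),\qquad\tilde Z\le CJ,$$
and the quadratic variation of $\tilde Z$ grows at rate at most $C\sigma J$. These three properties persist when two copies are summed. For a sufficiently large constant $A_p$, Itô's formula gives
$$\mathcal L(A_p+\tilde Z)^{p+1}\le(p+1)\sigma(A_p+\tilde Z)^p\big(C-\tfrac c2J\big)\le\sigma(C_p-c_pZ^pJ).\tag{18}$$

Condition on the state at a time after which $|\dot a|+a-a_\infty\le\sigma$. Localization in (18) gives $\mathbb E\int^tZ^pJ=O(t)$ for every $p$. The martingale part of $(A_p+\tilde Z)^{p+1}$ therefore has second moment $O(t)$, and is almost surely $o(t)$.

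Integrating (18) pathwise proves the bound on $\langle Z^pJ\rangle_t$ and gives $Z(t)^{p+1}=O(t)$. Hence every power of $Z$ is $o(t)$. Integrating (18) over $[t,t+1]$ proves the remaining claim. ∎

## Appendix B: Proof of Lemma 5

Along $\varphi_t$, the quantity $n=|x|^2$ satisfies
$$\tfrac14\dot n^2=2Hn-\tfrac12n^3-|L|^2=\tfrac12(n-n_1)(n_2-n)(n+n_3),$$
where $0\le n_1\le n_2$, $n_3=n_1+n_2>0$ and $n_1n_2n_3=2|L|^2$. The negative root is simple. Thus $n_3$ and
$$d^2:=(n_2-n_1)^2=n_3^2-8|L|^2/n_3$$
are analytic in $(H,|L|^2)$.

If $m>0$, then $0<n_1<n_2$, so $n$ oscillates between nondegenerate turning points. The substitution $n=\frac12(n_3+d\cos\tau)$ gives its period:
$$T=\sqrt2\int_0^\pi(n+n_3)^{-1/2}d\tau .$$
Since $\int_0^\pi d\tau/n=\pi/\sqrt{n_1n_2}$, the angle swept about $L$ in one period is
$$\int_0^T\frac{|L|}n\,dt=\pi+|L|\Gamma,\qquad\Gamma=\sqrt2\int_0^\pi\frac{(n+n_3)^{-1/2}-n_3^{-1/2}}n\,d\tau .$$
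The integrands defining $T$ and $\Gamma$ are analytic for $n>-n_3$, and both integrals are even in $d$. Hence $T$ and $\Gamma$ are analytic in $(H,|L|^2)$, including at $m=0$.

Put $\Theta=\Gamma L$. Since $x$ and $y$ are orthogonal to $L$, a rotation by $\pi$ about $L$ changes their signs. This proves (12) for $m>0$, and continuity extends it to $m=0$. The scaling properties follow from the formulas. ∎

## References

[1] R. Mahony, T. Hamel, and J.-M. Pflimlin, "Nonlinear complementary filters on the special orthogonal group," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[2] M. Wang and A. Tayebi, "On the design of hybrid pose and velocity-bias observers on Lie group SE(3)," arXiv:1805.00897.

[3] D. E. Chang, "Design of globally exponentially convergent continuous observers for velocity bias and state for systems on real matrix groups," arXiv:1909.10179.

[4] H. A. Hashim, L. J. Brown, and K. McIsaac, "Guaranteed performance of nonlinear pose filter on SE(3)," *Proc. American Control Conf.*, 2019, arXiv:1903.10569.

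[5] H. A. Hashim, L. J. Brown, and K. McIsaac, "Nonlinear pose filters on the special Euclidean group SE(3) with guaranteed transient and steady-state performance," arXiv:1906.03326.

[6] H. A. Hashim, L. J. Brown, and K. McIsaac, "Guaranteed performance of nonlinear attitude filters on the special orthogonal group SO(3)," *IEEE Access*, vol. 7, pp. 3731–3745, 2019.

[7] C. P. Bechlioulis and G. A. Rovithakis, "Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[8] H. A. Hashim, "Systematic convergence of nonlinear stochastic estimators on the special orthogonal group SO(3)," arXiv:2003.07401.

[9] K. K. Lin and L.-S. Young, "Shear-induced chaos," *Nonlinearity*, vol. 21, 2008.

[10] M. A. Pinsky and V. Wihstutz, "Lyapunov exponents of nilpotent Itô systems," *Stochastics*, vol. 25, 1988.

[11] P. H. Baxendale and L. Goukasian, "Lyapunov exponents for small random perturbations of Hamiltonian systems," *Ann. Probab.*, vol. 30, 2002.

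[12] P. H. Baxendale, "Instability of a nonlinear oscillator with small friction and small additive noise," arXiv:2606.11389.

[13] "Exact small-noise asymptotics of the top Lyapunov exponent for a stochastic Euler triad," arXiv:2612.22883.

[14] J. Bedrossian, A. Blumenthal, and S. Punshon-Smith, "A regularity method for lower bounds on the Lyapunov exponent for stochastic differential equations," *Invent. Math.*, vol. 227, 2022.

[15] "Lyapunov exponents of volume-preserving stochastic flows: quantitative lower bounds and positivity criteria," arXiv:2612.31843.

[16] U. Seifert, "Entropy production along a stochastic trajectory and an integral fluctuation theorem," *Phys. Rev. Lett.*, vol. 95, 040602, 2005.

[17] H. Kunita, *Stochastic Flows and Stochastic Differential Equations*. Cambridge Univ. Press, 1990.

[18] H. J. Kushner, *Approximation and Weak Convergence Methods for Random Processes*. MIT Press, 1984.
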